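\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LR}{\varrho}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\hs}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\KH}{\mathrm{KH}}

\title{Minimax Risk Bounds for Doubly-Anchored Domain Adaptation without Bounded Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-anchored distributionally robust optimization minimizes the worst risk over the intersection of a source-centered and a target-centered $\phi$-divergence ball. The finite-sample theory of Kepplinger and Vidyashankar covers only its loss-agnostic bridge weights, and needs a likelihood ratio that is bounded above and below and estimated uniformly. We remove these restrictions. After extending the dual representation to the full ambiguity set without a Slater condition, we show that the dual response maps of any divergence pair form a VC-subgraph class of dimension at most three. Deleting a few of the largest estimated ratios then gives a target-risk bound along the entire bridge path and an oracle inequality for the loss-aware robust risk, with no moment condition on the ratio. For the Kullback--Leibler (KL) and squared-Hellinger (HD) pairings we prove matching lower bounds at every pair of equivalent atomless covariate laws. Under target feasibility alone, with known covariate laws, a loss class of complexity $V$ and given optimal multipliers, the minimax excess robust risk is of order $\sqrt{V/n}+(V/n)^{1-\alpha}\log^{-\alpha}(n/V)$ for KL/KL, where $\alpha$ is the target share of the multipliers. It is of order $\log^{-3}(n/V)$ for KL/HD and does not tend to zero for HD/HD.
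\end{abstract}

\noindent\textbf{Keywords:} domain adaptation, distributionally robust optimization, $\phi$-divergence, unbounded likelihood ratio, trimming, minimax rates

\section{Introduction}

Transfer from a labeled source to an unlabeled target is hardest when the target concentrates on regions that the source rarely visits. The covariate likelihood ratio $\LR$ is then unbounded, and its variance may be infinite.

\citet{KV2026}, henceforth KV, proposed a form of distributionally robust optimization (DRO) in which the adversary must stay close to two anchors: the source law, and the target covariate law completed with the source conditional. They derive a dual representation and extract from it three families of \emph{structural bridge} weights, which temper $\LR$ in different ways. Their main statistical theorem bounds the target risk of a hypothesis fitted with these weights. That theorem needs weights bounded away from zero and infinity and estimated in the supremum norm, and it does not apply to the \emph{loss-aware} minimax problem itself. KV leave three matters open: unbounded ratios, guarantees for loss-aware learning, and the benefit of the source anchor over the target ball alone.

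This paper addresses all three. The answers are expressed through the \emph{overlap modulus} of a nonnegative weight $w(X)$,
\begin{equation}\label{eq:K}
K_t(w)=\sup\bigl\{\E[wf]:\ f=f(X),\ 0\le f\le1,\ \E f^2\le t^2\bigr\},\qquad 0<t\le1,
\end{equation}
where $\E$ is expectation under the source law. It is at most $t(\E w^2)^{1/2}$, and it tends to zero with $t$ for every integrable $w$.

We make three contributions. First, we extend the dual representation of KV to the full ambiguity set, with arbitrary anchors, nonsmooth generators and no Slater condition (Theorem~\ref{thm:dual}). The dual objective is an integral of monotone response maps whose subgraphs are preimages of half-planes (Lemma~\ref{lem:response}).

Second, we use this structure to bound the error at all multipliers simultaneously, each at its own overlap modulus (Theorem~\ref{thm:process}). This gives the target-risk bound of KV, for a trimmed version of their estimator, without any bound on the weights. The complexity $V\log n$ becomes $V+\log\log n$, and the supremum-norm error of the weights becomes a trimmed average (Theorem~\ref{thm:structural}). The same event gives an oracle inequality for the loss-aware robust risk under every divergence pair (Theorem~\ref{thm:oracle}).

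Third, we prove lower bounds at fixed covariate laws and multipliers (Theorem~\ref{thm:lower}), and determine the minimax rates when the ratio is restricted only by target feasibility (Theorem~\ref{thm:rates}). The three geometries separate sharply. In particular, the KL/KL robust risk can be minimized at the root-$n$ rate, uniformly over feasible covariate shifts, exactly when the optimal source multiplier is at least the target multiplier.

\subsection{Example: a Pareto likelihood ratio}\label{sec:example}

Let the source covariate be uniform on $(0,1)$ and let $\LR(x)=(1-1/p)x^{-1/p}$ with $1<p<2$, so that $\E\LR^2=\infty$. The KL/KL weights are multiples of $\LR^\alpha$, where $\alpha=\lambda_T/(\lambda_S+\lambda_T)$ is the target share of the dual multipliers. They are unbounded for every $\alpha>0$. For $t\le1/2$, Lemma~\ref{lem:K} below gives
\[
K_t(\LR^\alpha)\asymp
\begin{cases}
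t,&\alpha<p/2,\\
t\sqrt{\log(1/t)},&\alpha=p/2,\\
t^{2(1-\alpha/p)},&\alpha>p/2.
\end{cases}
\]
With $t^2=V/n$, this is the minimax excess robust risk at constant confidence (Remark~\ref{rem:match}). For $p=4/3$, DRO over the target ball alone has rate $n^{-1/4}$. A source constraint that brings $\alpha$ below $2/3$ restores the rate $n^{-1/2}$. Thus the second anchor can make the robust objective polynomially easier to learn.

\subsection{Setup and assumptions}

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a product of standard Borel spaces, with source and target laws $P_S$ and $P_T$. We observe $Z_1,\dots,Z_n$ i.i.d.\ from $P_S$ and write $P_n$ for their empirical measure. The target anchor is $P_T^\circ=P_T^X\otimes P_S^{Y\mid X}$. A hypothesis $h\in\hs$ has measurable loss $L_h(z)$ and target risk $R_T(h)=\int L_h\dd P_T$. Put $\mathcal L=\{L_h:h\in\hs\}$ and $M_h=\sup_zL_h(z)$. The norms $\|\cdot\|_q$ refer to $P_S$.

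A \emph{generator} is a lower-semicontinuous convex $\phi\colon[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$ and has $\phi(1)=0$. Write $\phi'$ for its right derivative and $\phi^\infty=\lim_{r\to\infty}\phi(r)/r$. Set $\phi(r,p)=p\,\phi(r/p)$ for $p>0$ and $\phi(r,0)=r\phi^\infty$, with $0\cdot\infty=0$ throughout. If $A=p\mu$ and a finite measure $Q$ has Lebesgue decomposition $r\mu+Q^s$, then
\[
D_\phi(Q\Vert A)=\int\phi(r,p)\dd\mu+\phi^\infty Q^s(\mathcal Z).
\]
The KL and HD generators are $r\log r-r+1$ and $(\sqrt r-1)^2$. We write $H^2$ for the HD divergence. For generators $\phi_S,\phi_T$ and finite radii $\rho=(\rho_S,\rho_T)$, the ambiguity set $\mathcal U$ consists of the probability laws $Q$ with
\[
D_{\phi_S}(Q\Vert P_S)\le\rho_S,\qquad D_{\phi_T}(Q\Vert P_T^\circ)\le\rho_T.
\]
We always assume $\mathcal U\ne\varnothing$. The robust risk is $\Psi(h)=\sup_{Q\in\mathcal U}\int L_h\dd Q$.

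\begin{assumption}[Loss class]\label{as:loss}
The losses take values in $[0,1]$, and for some integer $V\ge1$,
\[
\int_0^1\sup_Q\sqrt{\log N(\epsilon,\mathcal L,L_2(Q))}\dd\epsilon\le\sqrt V,
\]
where $N$ is the covering number and $Q$ ranges over finitely supported laws.
\end{assumption}

This holds for any class of at most $2^V$ losses. It holds with $V\asymp v\log(eA)$ for the VC-type classes used by KV, whose covering numbers are at most $(A/\epsilon)^v$.

\begin{assumption}[Anchor equivalence]\label{as:equiv}
The laws $P_S^X$ and $P_T^X$ have the same null sets. We fix a version of $\LR=\mathrm dP_T^X/\mathrm dP_S^X$ with values in $(0,\infty)$.
\end{assumption}

\begin{assumption}[Feasibility]\label{as:feas}
$P_T\in\mathcal U$.
\end{assumption}

Assumptions~\ref{as:loss} and~\ref{as:equiv} are in force from Section~\ref{sec:response} onward. Assumption~\ref{as:feas} is used only where stated. We adopt the usual measurability conventions: suprema of empirical processes can be computed along countable subclasses, and selections are measurable. The letter $C$ denotes universal constants.

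\section{Related Literature}

The framework, the dual on the dominated class and the three closed-form geometries are due to KV. \citet{Taskesen2021} earlier intersected source and target moment sets. For one ball, duality with singular laws is treated by \citet{Kuhn2025}. Our two-ball version uses standard convex-analytic tools.

Sample complexity for one ball centered at the sampling law is studied by \citet{Duchi2021} for the Cressie--Read family and by \citet{Li2026} for general generators. No likelihood ratio enters those problems. KL-robust policy learning does involve importance weights, and is analyzed under bounded overlap by \citet{Si2023} and \citet{Kallus2022}. We know of no earlier finite-sample result for the loss-aware doubly-anchored risk.

Learning with unbounded importance weights is analyzed under moment conditions by \citet{Cortes2010} and \citet{Cortes2019}. The power weights of \citet{Shimodaira2000} are studied as a bias--variance device by \citet{Korba2022} and \citet{Aouali2023}. For a single expectation, \citet{Ma2022} show that the best split of the ratio into an $L^1$ part and an $L^2$ part determines the minimax error in a bandit model. Related sample-size results are given by \citet{Chatterjee2018} and \citet{Block2026}. The modulus~\eqref{eq:K} is the dual form of this split, Peetre's $K$-functional, and Lemma~\ref{lem:K} is a version of the formula of \citet{Holmstedt1970}.

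Trimming and winsorization are established remedies for heavy tails \citep{Lugosi2021,Orenstein2022}, including uniformly over a function class \citep{Oliveira2023}. The new point here is that one deletion serves all multipliers of any divergence pair, with an error adapted to each. \citet{Adil2025} show that total-variation accuracy of the two density estimates can suffice under covariate shift. Proposition~\ref{prop:hellinger} is in the same spirit.

\section{Adversarial bridges for general divergence pairs}

\subsection{Dual representation on the full class}

For this subsection, replace $P_S,P_T^\circ$ by arbitrary probability laws $A_S,A_T$, with densities $p_S,p_T$ relative to $\mu=(A_S+A_T)/2$. For $\lambda=(\lambda_S,\lambda_T)\in\R_+^2$ and $\vartheta=(\lambda,\eta)$, define
\begin{align*}
c_\lambda&=\lambda_S\phi_S^\infty+\lambda_T\phi_T^\infty,\qquad
\Theta_h=\{(\lambda,\eta):\lambda\ne0,\ M_h-\eta<c_\lambda\},\\
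\Gamma_\lambda(a;p,q)&=\sup_{r\ge0}\{ar-\lambda_S\phi_S(r,p)-\lambda_T\phi_T(r,q)\},\\
d_h(\vartheta)&=\lambda\cdot\rho+\eta+\int\Gamma_\lambda(L_h-\eta;p_S,p_T)\dd\mu.
\end{align*}
The integrand has an integrable lower bound, obtained by taking for $r$ the density of the absolutely continuous part of any member of $\mathcal U$.

\begin{theorem}[Dual representation on the full class]\label{thm:dual}
For any anchors, generators and radii with $\mathcal U\ne\varnothing$, and any loss with values in $[0,1]$,
\[
\Psi(h)=\inf_{\vartheta\in\Theta_h}d_h(\vartheta).
\]
\end{theorem}

\begin{proof}
Write $D_j(Q)=D_{\phi_j}(Q\Vert A_j)$ for $j\in\{S,T\}$ and $D=(D_S,D_T)$. For a finite measure $Q$ with finite divergences, put
\[
\Lambda_\vartheta(Q)=\lambda\cdot\rho+\eta+\int(L_h-\eta)\dd Q-\lambda\cdot D(Q).
\]
Since $\phi(r+x,p)\le\phi(r,p)+x\phi^\infty$, for every point $z$ and every $m\ge0$,
\begin{equation}\label{eq:atom}
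D_j(Q+m\delta_z)\le D_j(Q)+m\phi_j^\infty.
\end{equation}

\emph{Step 1: weak duality.} If $Q\in\mathcal U$, $\lambda\in\R_+^2$ and $M_h-\eta\le c_\lambda$, then
\[
\int L_h\dd Q\le\Lambda_\vartheta(Q)\le d_h(\vartheta)+(M_h-\eta-c_\lambda)Q^s(\mathcal Z)\le d_h(\vartheta).
\]

\emph{Step 2: semicontinuity of the value.} Let $v(x,m)$ be the supremum of $\int L_h\dd Q$ over finite measures with $D(Q)\le x$ and $Q(\mathcal Z)=m$. It is concave on $\R^3$, is at most $m$, and equals $\Psi(h)$ at $(\rho,1)$. We show that it is upper semicontinuous there.

Let $Q_i=r_i\mu+Q_i^s$ satisfy $\limsup_i D_j(Q_i)\le\rho_j$, $Q_i(\mathcal Z)\to1$ and $\int L_h\dd Q_i\to v_*$. A bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere \citep{Komlos1967}. Averaging preserves the three properties, so we may assume $r_i\to r$ almost everywhere. Put $m_0=1-\int r\dd\mu\ge0$.

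For $c<\phi_j^\infty$, the function $\phi_j(r,p_j)-cr$ is bounded below by a constant multiple of $p_j$, uniformly in $r\ge0$. Fatou's lemma applied to $D_j(Q_i)-cQ_i(\mathcal Z)$ therefore gives $\rho_j\ge D_j(r\mu)+cm_0$. Let $c\uparrow\phi_j^\infty$. By~\eqref{eq:atom}, $r\mu+m_0\delta_z\in\mathcal U$ for every $z$. Fatou's lemma applied to $\int(M_h-L_h)\dd Q_i$ now gives
\[
v_*\le\int rL_h\dd\mu+m_0M_h\le\Psi(h).
\]

\emph{Step 3: multipliers.} The upper-semicontinuous hull of a proper concave function is the infimum of its affine majorants \citep[Theorem~12.1]{Rockafellar1970}. Hence for each $\epsilon>0$ there is $\vartheta$ with
\[
v(x,m)\le\Psi(h)+\epsilon+\lambda\cdot(x-\rho)+\eta(m-1)\qquad\text{for all }(x,m).
\]
Monotonicity in $x$ forces $\lambda\ge0$. Also, $\Lambda_\vartheta(Q)\le\Psi(h)+\epsilon$ whenever $D(Q)$ is finite. If both slopes $\phi_j^\infty$ are finite, apply this to $Q_0+m\delta_z$ with $Q_0\in\mathcal U$ and let $m\to\infty$. By~\eqref{eq:atom}, $M_h-\eta\le c_\lambda$.

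Now add $\epsilon$ to each of $\lambda_S,\lambda_T,\eta$. The new triple lies in $\Theta_h$ whether or not the slopes are finite, and it satisfies $\Lambda_\vartheta\le\Psi(h)+\epsilon(2+\rho_S+\rho_T)$. Both multipliers are now positive, so measures with an infinite divergence contribute $-\infty$. The supremum over $r\in L^1(\mu)$ of the integral of an upper-semicontinuous normal integrand equals the integral of its pointwise supremum, unless the integral is identically $-\infty$ \citep[Theorem~14.60]{RW1998}. Thus $d_h(\vartheta)=\sup_{r\ge0}\Lambda_\vartheta(r\mu)$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{remark}[Singular laws]
Under the hypotheses of KV's dual theorem, the full and dominated values coincide whenever $M_h$ equals the essential supremum of $L_h$. Only finite slopes need an argument. In that case $\Gamma_\lambda(a;\cdot,\cdot)=\infty$ for $a>c_\lambda$, so their optimal triple has $M_h-\eta\le c_\lambda$, and Step~1 applies.
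\end{remark}

\subsection{Dual-induced response maps}\label{sec:response}

We return to the anchors $P_S,P_T^\circ$ and write $\Gamma_\lambda(a;u)=\Gamma_\lambda(a;1,u)$. By homogeneity, the integral in $d_h$ is $\E\,\Gamma_\lambda(L_h-\eta;\LR)$. For $\lambda\in\R_+^2\setminus\{0\}$, $a<c_\lambda$ and $u>0$, define
\[
g_{\lambda,a}(u)=\sup\{r>0:\lambda_S\phi_S'(r)+\lambda_T\phi_T'(r/u)<a\},\qquad\sup\varnothing=0.
\]
Let $\mathcal G$ be the set of all these maps for the given pair of generators.

\begin{lemma}[Structure of the response maps]\label{lem:response}\leavevmode
\begin{enumerate}
\item[(i)] The value $g_{\lambda,a}(u)$ is finite and attains the supremum defining $\Gamma_\lambda(a;u)$. It is nondecreasing in $a$ and $u$, and $g_{\lambda,a}(u)/u$ is nonincreasing in $u$. In particular,
\begin{equation}\label{eq:qc}
(c\wedge1)g(u)\le g(cu)\le(c\vee1)g(u),\qquad g\in\mathcal G,\ c>0.
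\end{equation}
\item[(ii)] If $l\ge0$ and $a+l<c_\lambda$, then $\Gamma_\lambda(a+l;u)-\Gamma_\lambda(a;u)=\int_0^lg_{\lambda,a+s}(u)\dd s$.
\item[(iii)] The subgraphs $\{(u,r):r<g(u)\}$, $g\in\mathcal G$, have VC dimension at most three.
\end{enumerate}
\end{lemma}

\begin{proof}
The right derivative in $r$ of $\lambda_S\phi_S(r)+\lambda_Tu\phi_T(r/u)$ is nondecreasing, is right continuous, and tends to $c_\lambda>a$. This gives finiteness and attainment, and for $r>0$,
\begin{equation}\label{eq:halfplane}
r<g_{\lambda,a}(u)\iff\lambda_S\phi_S'(r)+\lambda_T\phi_T'(r/u)<a.
\end{equation}
Monotonicity in $a$ and $u$ follows. Substituting $r=xu$ gives the monotonicity of $g_{\lambda,a}(u)/u$. A maximizer is a subgradient of the convex function $\Gamma_\lambda(\cdot;u)$, which is finite on $(-\infty,c_\lambda)$. This proves (ii).

By~\eqref{eq:halfplane}, on $\{r>0\}$ each subgraph is the preimage of a half-plane under the fixed map $(u,r)\mapsto(\phi_S'(r),\phi_T'(r/u))$. Half-planes shatter no four points. A shattered set contains no point with $r<0$, and it stays shattered when its points with $r=0$ are raised slightly. This proves (iii).
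\end{proof}

Solving~\eqref{eq:halfplane} recovers the geometries of KV. With $\nu=\lambda_S+\lambda_T$ and $\alpha=\lambda_T/\nu$,
\begin{equation}\label{eq:closed}
g_{\lambda,a}(u)=
\begin{cases}
e^{a/\nu}u^\alpha,&\text{KL/KL},\\
\{\nu/(\nu-a)\}^2(1-\alpha+\alpha\sqrt u)^2,&\text{HD/HD},\\
\exp\{2A+2W_0(\beta e^{-A}\sqrt u)\},&\text{KL/HD with }\lambda_S>0.
\end{cases}
\end{equation}
Here $A=(a-\lambda_T)/(2\lambda_S)$, $\beta=\lambda_T/(2\lambda_S)$, and $W_0$ is the Lambert function. For each of these pairings, $\mathcal G$ is the cone of positive multiples of the corresponding structural maps
\[
g_\alpha^{\KL}(u)=u^\alpha,\qquad g_\alpha^{\HD}(u)=(1-\alpha+\alpha\sqrt u)^2,\qquad g_\alpha^{\KH}(u)=e^{2W_0\{\alpha\sqrt u/(1-\alpha)\}},
\]
with $\alpha\in[0,1]$. We set $g_1^{\KH}(u)=u$, which is the case $\lambda_S=0$.

Call $\gamma(u,l)=\int_0^lg_s(u)\dd s$, $l\in[0,1]$, a \emph{bridge integrand} if $g_s\in\mathcal G$ and $g_s(u)$ is nondecreasing in $s\in[0,1]$. Its \emph{top map} is $g_1$. Put $S(\gamma,L)=\E\,\gamma(\LR,L)$. Structural risks correspond to $g_s\equiv g$. For $\vartheta\in\Theta_h$, let $\gamma_{h,\vartheta}$ have $g_s=g_{\lambda,(s\wedge M_h)-\eta}$. Lemma~\ref{lem:response} gives
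\begin{equation}\label{eq:split}
d_h(\vartheta)=b(\vartheta)+S(\gamma_{h,\vartheta},L_h),\qquad b(\vartheta)=\lambda\cdot\rho+\eta+\E\,\Gamma_\lambda(-\eta;\LR).
\end{equation}
The term $b(\vartheta)$ does not involve the labels. It is finite because $\Gamma_\lambda(a;u)\le|a|g_{\lambda,a}(u)$ and, by~\eqref{eq:qc}, $\E g(\LR)\le2g(1)$ for $g\in\mathcal G$.

\section{Bridge risk bounds without bounded overlap}

Fix an integer $k$ with $V\le k<n/4$, and put $t=\sqrt{k/n}$ and $N_n=65\{\log_2(2n)\}^6$. Let $\widehat\LR_i>0$ be any estimates of $\LR_i=\LR(X_i)$. They may depend on all the data. Let $I$ index the $4k$ largest $\widehat\LR_i$, with ties broken arbitrarily. Define
\[
\widehat S(\gamma,L)=\frac1n\sum_{i\notin I}\gamma\{\widehat\LR_i,L(Z_i)\},\qquad
\varepsilon(\gamma)=\min_{|J|\le k}\frac1n\sum_{i\notin J}\int_0^1|g_s(\widehat\LR_i)-g_s(\LR_i)|\dd s.
\]
Thus $k$ of the estimates may be arbitrarily wrong at no cost.

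\subsection{The overlap modulus}

Let $u(p)=\inf\{x:P_S(\LR>x)\le p\}$ for $0<p<1$. Then $P_S\{\LR>u(p)\}\le p\le P_S\{\LR\ge u(p)\}$, and $u(U)$ has the law of $\LR$ when $U$ is uniform. Put $u_0=u(t^2)$ and $\LR_0=\LR\wedge u_0$.

\begin{lemma}[One clipping level for all weights]\label{lem:K}
Let $g\ge0$ be nondecreasing and let $w=g(\LR)$ be integrable. Each of
\[
\E[w\one\{\LR>u_0\}],\qquad t^2g(u_0),\qquad t\|g(\LR_0)\|_2
\]
is at most $K_t(w)$. The sum of the first and third is at least $K_t(w)$.
\end{lemma}

\begin{proof}
For the first bound, take $f=\one\{\LR>u_0\}$ in~\eqref{eq:K}. For the second, take $f=t^2\one\{\LR\ge u_0\}/P_S(\LR\ge u_0)$. If $\|g(\LR_0)\|_2\le tg(u_0)$, the third follows from the second. Otherwise take $f=tg(\LR_0)/\|g(\LR_0)\|_2$. The last claim follows from $w\le w\one\{\LR>u_0\}+g(\LR_0)$ and Cauchy--Schwarz.
\end{proof}

\subsection{An empirical-process bound for all multipliers}

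\begin{theorem}[Simultaneous bound for trimmed bridge sums]\label{thm:process}
There is a universal constant $C_0$ such that the following hold for every pair of generators.
\begin{enumerate}
\item[(i)] With probability at least $1-N_ne^{-k}$, for all $L\in\mathcal L\cup\{1\}$ and all bridge integrands with $\E g_1(\LR)\le n$,
\[
|\widehat S(\gamma,L)-S(\gamma,L)|\le C_0\{K_t(g_1(\LR))+1/n\}+\varepsilon(\gamma).
\]
\item[(ii)] Fix a nondecreasing $g_\circ\ge0$ with $\E g_\circ(\LR)<\infty$. With probability at least $1-2e^{-k}$, for all $L\in\mathcal L\cup\{1\}$ and all bridge integrands with $g_1\le g_\circ$,
\[
|\widehat S(\gamma,L)-S(\gamma,L)|\le C_0K_t(g_\circ(\LR))+\varepsilon(\gamma).
\]
\end{enumerate}
Both parts remain true if $\LR$ is any fixed positive measurable function of $X$.
\end{theorem}

\paragraph{Idea of the proof.}
Deleting $I$ has nearly the same effect as clipping the true ratio at $u_0$. The clipped integrands under a fixed envelope have entropy integral of order $\sqrt V$. Monotonicity and the half-plane structure show that polylogarithmically many envelopes serve all of $\mathcal G$.

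\begin{proof}
\emph{Step 1: from trimming to clipping.} A binomial variable with mean at most $m$ is at least $3m$ with probability at most $e^{-m}$, by Chernoff's bound. So with probability at least $1-e^{-k}$, at most $3k$ of the $\LR_i$ exceed $u_0$. Work on this event.

Fix $\gamma$, let $J$ attain $\varepsilon(\gamma)$, and put $J'=J\cup\{i:\LR_i>u_0\}$. Then $|J'|\le|I|$, so there is an injection $i\mapsto i'$ from $J'\setminus I$ into $I\setminus J'$. Fix $s$ and write $\widehat w_i=g_s(\widehat\LR_i)$, $w_i=g_s(\LR_i\wedge u_0)$ and $\tau=g_1(u_0)$. All $w_i$ lie in $[0,\tau]$. For $i\in J'\setminus I$ we have $\widehat w_i\le\widehat w_{i'}$, and hence
\[
|\widehat w_i-w_i|\le\max(\widehat w_{i'},\tau)\le\tau+|\widehat w_{i'}-w_{i'}|.
\]
Summing separately over $I$, over $J'\setminus I$ and over the remaining indices gives
\[
\sum_{i=1}^n|\widehat w_i\one\{i\notin I\}-w_i|\le8k\tau+\sum_{i\notin J'}|g_s(\widehat\LR_i)-g_s(\LR_i)|.
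\]
Integrating over $s$ yields $|\widehat S(\gamma,L)-P_n\gamma(\LR_0,L)|\le8t^2\tau+\varepsilon(\gamma)$. Moreover, $0\le S(\gamma,L)-\E\gamma(\LR_0,L)\le\E[g_1(\LR)\one\{\LR>u_0\}]$. By Lemma~\ref{lem:K},
\begin{equation}\label{eq:reduce}
|\widehat S(\gamma,L)-S(\gamma,L)|\le|(P_n-P_S)\gamma(\LR_0,L)|+9K_t(g_1(\LR))+\varepsilon(\gamma).
\end{equation}

\emph{Step 2: one envelope.} Fix a bounded measurable $F\ge0$. Let $\mathcal F$ consist of the functions $\gamma(\LR_0,L)$ with $L\in\mathcal L\cup\{1\}$ and $g_1(\LR_0)\le F$. For a finitely supported law $Q$ with $\|F\|_{Q,2}>0$, let $Q'$ be the law proportional to $F^2Q$. Then
\[
\|\gamma(\LR_0,L)-\gamma(\LR_0,L')\|_{Q,2}\le\|F\|_{Q,2}\|L-L'\|_{Q',2}.
\]
Cover $\mathcal L\cup\{1\}$ at radius $\epsilon$ in $L_2(Q')$, using $[0,1]$-valued centers. For a fixed center $L'$,
\[
\gamma(\LR_0,L')=\int_0^1g_s(\LR_0)\one\{L'>s\}\dd s
\]
lies in the closed convex hull of $\{g(\LR_0)\one\{L'>s\}:g\in\mathcal G,\ g(\LR_0)\le F,\ 0\le s\le1\}$. The sets $\{L'>s\}$ are nested. By Lemma~\ref{lem:response}(iii) and the stability of VC classes under intersection, this class is VC-subgraph with a universally bounded index. Its closed convex hull therefore has log covering number at most $C\epsilon^{-q}$ at radius $\epsilon\|F\|_{Q,2}$, for a universal $q<2$ \citep[Theorems~2.6.7 and~2.6.9]{VW1996}. Consequently,
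\[
\log N(2\epsilon\|F\|_{Q,2},\mathcal F,L_2(Q))\le\log\{1+N(\epsilon,\mathcal L,L_2(Q'))\}+C\epsilon^{-q},
\]
and the uniform entropy integral of $\mathcal F$ is at most $C\sqrt V$.

Let $T=\sup_{f\in\mathcal F}|(P_n-P_S)f|$. The uniform-entropy maximal inequality gives $\E T\le C\|F\|_2\sqrt{V/n}$ \citep[Theorem~2.14.1]{VW1996}. By Talagrand's inequality \citep{Bousquet2002}, $T\le2\E T+C\|F\|_2\sqrt{k/n}+C\|F\|_\infty k/n$ with probability at least $1-e^{-k}$. On that event,
\begin{equation}\label{eq:envelope}
T\le C(t\|F\|_2+t^2\|F\|_\infty).
\end{equation}
Taking $F=g_\circ(\LR_0)$ and using Lemma~\ref{lem:K} and~\eqref{eq:reduce} proves (ii).

\emph{Step 3: counting envelopes.} Put $p_j=2^jt^2$ and $u_j=u(p_j)$ for $0\le j\le j_*$, where $j_*$ is the last index with $p_j<1$. Set $u_{j_*+1}=0$. The events $\{u_{j+1}<\LR_0\le u_j\}$ partition the space, and the $j$th has probability at most $2p_j$.

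For $g\in\mathcal G$ with $\E g(\LR)\le n$, let $F_g$ equal, on the $j$th event, the least integer power of two that is at least $\max\{g(u_j),1/n\}$. Then $g(\LR_0)\le F_g$. Since $u(p)\wedge u_0\ge u_j$ on the disjoint intervals $(p_j/2,p_j]$,
\[
\sum_j2p_jg(u_j)^2\le4\int_0^1g\{u(p)\wedge u_0\}^2\dd p=4\|g(\LR_0)\|_2^2.
\]
Hence $\|F_g\|_2\le4\|g(\LR_0)\|_2+2/n$ and $\|F_g\|_\infty\le2g(u_0)+2/n$. By Lemma~\ref{lem:K},
\begin{equation}\label{eq:Fg}
t\|F_g\|_2+t^2\|F_g\|_\infty\le6K_t(g(\LR))+4/n.
\end{equation}

The same lemma gives $g(u_0)\le\E g(\LR)/t^2\le n^2$. So $F_g$ is determined by the trace of the subgraph of $g$ on the points $(u_j,2^i)$ with $1/n\le2^i\le2n^2$. With $\ell=\log_2(2n)$, there are at most $3\ell^2$ such points. Sauer's lemma and Lemma~\ref{lem:response}(iii) leave at most $(3\ell^2+1)^3\le64\ell^6$ distinct envelopes. Apply~\eqref{eq:envelope} to each. A union bound, with~\eqref{eq:reduce} and~\eqref{eq:Fg}, proves (i).

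No step used that $\LR$ is a likelihood ratio.
\end{proof}

\subsection{Target-risk generalization for the structural bridges}

Fix $B\in\{\KL,\HD,\KH\}$ and put $\bar g_\alpha=g_\alpha^B/\E g_\alpha^B(\LR)$. Define
\[
R_\alpha(h)=\E[\bar g_\alpha(\LR)L_h],\qquad
\widehat R_\alpha(h)=\frac{\sum_{i\notin I}g_\alpha^B(\widehat\LR_i)L_h(Z_i)}{\sum_{i\notin I}g_\alpha^B(\widehat\LR_i)}.
\]
Let $\Delta(\alpha)=\sup_h|R_\alpha(h)-R_T(h)|$ be the locality term of KV. Write $\varepsilon_\alpha=\varepsilon(\gamma)$ for $\gamma(u,l)=\bar g_\alpha(u)l$.

\begin{theorem}[Structural-bridge generalization for arbitrary ratios]\label{thm:structural}
Let $\delta\in(0,1)$ and $k\ge V+\log(N_n/\delta)$. With probability at least $1-\delta$, for all $\alpha\in[0,1]$,
\[
\sup_{h\in\hs}|\widehat R_\alpha(h)-R_\alpha(h)|\le\mathfrak C(\alpha):=4C_0K_t(\bar g_\alpha(\LR))+2\varepsilon_\alpha.
\]
On this event, every data-dependent pair $(\widehat\alpha,\widehat h)$ with $\widehat R_{\widehat\alpha}(\widehat h)\le\inf_h\widehat R_{\widehat\alpha}(h)+\xi$ satisfies
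\[
R_T(\widehat h)\le\inf_{h\in\hs}R_T(h)+2\Delta(\widehat\alpha)+2\mathfrak C(\widehat\alpha)+\xi.
\]
For one fixed $\alpha$, the condition $k\ge V+\log(2/\delta)$ suffices.
\end{theorem}

\begin{proof}
Since $\mathcal G$ is a cone, $\gamma(u,l)=\bar g_\alpha(u)l$ is a bridge integrand, and $S(\gamma,1)=1$. Thus
\[
\widehat R_\alpha(h)-R_\alpha(h)=\widehat R_\alpha(h)\{S(\gamma,1)-\widehat S(\gamma,1)\}+\widehat S(\gamma,L_h)-S(\gamma,L_h).
\]
We have $0\le\widehat R_\alpha\le1$, and the choice $f\equiv t$ gives $K_t(\bar g_\alpha(\LR))\ge t\ge1/n$. Theorem~\ref{thm:process}(i) now proves the first bound. For fixed $\alpha$, use part (ii) instead. Finally, $\sup_h|\widehat R_{\widehat\alpha}(h)-R_T(h)|\le\Delta(\widehat\alpha)+\mathfrak C(\widehat\alpha)$, which gives the second bound.
\end{proof}

\begin{remark}[Comparison with the bounded-overlap theorem]
We have $K_t(\bar g_\alpha(\LR))\le\sqrt{k/n_{\mathrm{eff}}}$, where $n_{\mathrm{eff}}=n/\E\bar g_\alpha(\LR)^2$ is the population effective sample size. Here $k$ may be of order $V+\log\log n+\log(1/\delta)$, whereas the effective-sample-size bound of KV multiplies the entropy exponent by $\log n$. The term $\varepsilon_\alpha$ is at most their supremum-norm error divided by their lower weight bound. We need no small-error condition, and the KL/HD coordinate may approach one.
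\end{remark}

\begin{remark}[The untrimmed estimator]
For fixed $\alpha$, omit the deletion and bound $P_n[\bar g_\alpha(\LR)\one\{\LR>u_0\}]$ by Markov's inequality in Step~1. With probability at least $1-2\delta$, the original estimator of KV then has uniform error at most $(C+2/\delta)K_t(\bar g_\alpha(\LR))+2n^{-1}\sum_i|\bar g_\alpha(\widehat\LR_i)-\bar g_\alpha(\LR_i)|$. So it also tolerates unbounded ratios at fixed confidence.
\end{remark}

\subsection{Generalization for the loss-aware robust risk}

Suppose for now that the covariate laws are known, and take $\widehat\LR_i=\LR_i$. For $\vartheta\in\Theta_h$, let $w^+_{h,\vartheta}=g_{\lambda,M_h-\eta}(\LR)$ be the adversary's response to the largest loss. In the manner of structural risk minimization, we charge each multiplier for its own estimation error:
\begin{gather*}
\pi_h(\vartheta)=C_0\{K_t(w^+_{h,\vartheta})+1/n\},\qquad
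\Theta_{h,n}=\{\vartheta\in\Theta_h:\E w^+_{h,\vartheta}\le n\},\\
\widehat\Psi(h)=\inf_{\vartheta\in\Theta_{h,n}}\bigl\{b(\vartheta)+\widehat S(\gamma_{h,\vartheta},L_h)+\pi_h(\vartheta)\bigr\}.
\end{gather*}

\begin{theorem}[Loss-aware oracle inequality]\label{thm:oracle}
Let $k\ge V+\log(N_n/\delta)$, and let $\widehat h$ minimize $\widehat\Psi$ to within $\xi$. For every pair of generators, with probability at least $1-\delta$, we have $\Psi\le\widehat\Psi$ on $\hs$ and
\[
\Psi(\widehat h)\le\widehat\Psi(\widehat h)\le\inf_{h\in\hs}\ \inf_{\vartheta\in\Theta_{h,n}}\bigl\{d_h(\vartheta)+2C_0K_t(w^+_{h,\vartheta})\bigr\}+\frac{2C_0}n+\xi.
\]
Under Assumption~\ref{as:feas}, the same quantities bound $R_T(\widehat h)$.
\end{theorem}

\begin{proof}
Write $\widehat d_h(\vartheta)=b(\vartheta)+\widehat S(\gamma_{h,\vartheta},L_h)$. By~\eqref{eq:split} and Theorem~\ref{thm:process}(i), $|\widehat d_h-d_h|\le\pi_h$ on $\Theta_{h,n}$ for all $h$. With Theorem~\ref{thm:dual}, this gives
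\begin{equation}\label{eq:sandwich}
\Psi(h)\le d_h(\vartheta)\le\widehat d_h(\vartheta)+\pi_h(\vartheta)\le d_h(\vartheta)+2\pi_h(\vartheta).
\end{equation}
Take infima. Feasibility gives $R_T\le\Psi$.
\end{proof}

Only the multipliers of the comparator enter the bound. Each fixed $w^+_{h,\vartheta}$ is integrable, so its modulus tends to zero with $t$. By Theorem~\ref{thm:dual}, taking $\delta=\xi=1/n$ and the least admissible $k$ makes $\Psi(\widehat h)$ converge in probability to $\inf_h\Psi(h)$, whatever the ratio, generators and radii. Note also that~\eqref{eq:sandwich} holds for any estimate $\widehat d_h$ and any penalty $\pi_h\ge|\widehat d_h-d_h|$. We use this in Section~\ref{sec:rates}.

\subsection{Complexity under density estimation in Hellinger distance}

Let $p_S,p_T$ now denote the covariate densities. Let $\widehat p_S,\widehat p_T$ be positive probability densities fitted on data independent of $Z_1,\dots,Z_n$, and condition on them. Put $\widehat\LR=\widehat p_T/\widehat p_S$, $\widehat\LR_i=\widehat\LR(X_i)$, $\widetilde\LR=\widehat p_T/p_S$ and
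\[
e(\gamma)=\sup_{0\le s\le1}\|g_s(\widetilde\LR)-g_s(\LR)\|_1.
\]
This quantity involves only the error in the target density. For power weights,
\begin{equation}\label{eq:power}
\|\widetilde\LR^{\,\alpha}-\LR^\alpha\|_1\le3H(\widehat p_T,p_T)^{\min(1,2\alpha)}.
\end{equation}
To see this, put $x=\widetilde\LR^{1/2}$ and $y=\LR^{1/2}$, so that $\|x-y\|_2\le H(\widehat p_T,p_T)$. For $\alpha\le1/2$, use $|x^{2\alpha}-y^{2\alpha}|\le|x-y|^{2\alpha}$ and Jensen's inequality. For $\alpha>1/2$, use $|x^{2\alpha}-y^{2\alpha}|\le2|x-y|(x\vee y)^{2\alpha-1}$, Cauchy--Schwarz and $\E(x\vee y)^2\le2$.

\begin{proposition}[Estimated anchors]\label{prop:hellinger}
Suppose $H(\widehat p_S,p_S)\le t/6$. With probability at least $1-N_ne^{-k}-e^{-k/3}$,
\[
|\widehat S(\gamma,L)-S(\gamma,L)|\le C\{K_t(g_1(\LR))+e(\gamma)+1/n\}
\]
for all $L\in\mathcal L\cup\{1\}$ and all bridge integrands with $\E g_1(\LR)+e(\gamma)\le n/2$.
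\end{proposition}

\begin{proof}
Put $x=(\widehat p_S/p_S)^{1/2}$ and $G=\{1/2\le x^2\le2\}$. Off $G$ we have $(x-1)^2\ge1/12$, so $P_S(G^c)\le t^2/3$. With probability at least $1-e^{-k/3}$, at most $k$ observations fall outside $G$.

Let $\LR'$ equal $\widehat\LR$ on $G$ and $\LR$ elsewhere. The function $f=|x^{-2}-1|\one_G$ satisfies $f\le1$ and $f\le4|x-1|$, so $\|f\|_2\le t$. By~\eqref{eq:qc}, $|g_s(\widehat\LR)-g_s(\widetilde\LR)|\le g_s(\widetilde\LR)f$ on $G$. Therefore, for all $s$,
\[
\|g_s(\LR')-g_s(\LR)\|_1\le K_t(g_1(\LR))+2e(\gamma).
\]
Replacing $\LR$ by $\LR'$ changes each of $S(\gamma,L)$, $K_t(g_1(\LR))$ and $\E g_1(\LR)$ by at most this amount. In particular, $\E g_1(\LR')\le n$. Apply Theorem~\ref{thm:process}(i) to $\LR'$. Its plug-in term vanishes, because $\widehat\LR_i=\LR'(X_i)$ for all but $k$ indices.
\end{proof}

Up to constants, and at the stated probability, $e(\gamma)$ may thus replace $\varepsilon_\alpha$ in Theorem~\ref{thm:structural}; when $e(\gamma)>1$ that bound is trivial. Neither compact support nor a lower bound on $p_S$ is needed. A less accurate source density only calls for a larger $k$.

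\section{Minimax optimality}

In this section $0<\delta\le1/6$ and $\omega=\{V+\log(1/\delta)\}/n\le1$. Learners are given the covariate laws, the radii and $\hs$, so the lower bounds hold for any amount of unlabeled data.

\subsection{A lower bound at fixed anchors and multipliers}

We use cost-sensitive classification: $Y=(Y_0,Y_1)\in\{0,1\}^2$, predictions lie in $\{0,1\}$, and $L_h(x,y)=y_{h(x)}$. A learner may output any measurable classifier.

\begin{theorem}[Lower bound by the overlap modulus]\label{thm:lower}
Fix equivalent atomless covariate laws. In each case below there are a class $\hs$ with $|\hs|\le2^V$ and a finite family of source conditionals such that, for every learner, the displayed event has probability greater than $\delta$ under some member of the family.
\begin{enumerate}
\item[(i)] For any structural bridge and any $\alpha\in[0,1]$,
\[
R_\alpha(\widehat h)-\min_{h\in\hs}R_\alpha(h)\ge K_{\sqrt\omega}(\bar g_\alpha(\LR))/300.
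\]
\item[(ii)] For any generators, take $\vartheta=(\lambda,\eta)$ with $\lambda\ne0$ and $1-\eta<c_\lambda$. Put $w^-=g_{\lambda,-\eta}(\LR)$ and $w^+=g_{\lambda,1-\eta}(\LR)$. Suppose that $\E(w^-+w^+)=2$ and that the radii
\[
\rho_S=\tfrac12\E[\phi_S(w^-)+\phi_S(w^+)],\qquad
\rho_T=\tfrac12\E[\phi_T(w^-,\LR)+\phi_T(w^+,\LR)]
\]
are finite. Then, for each member, $d_{h^\star}(\vartheta)=\min_h\Psi(h)$ for some $h^\star\in\hs$, and the event is
\[
\Psi(\widehat h)-\min_{h\in\hs}\Psi(h)\ge K_{\sqrt\omega}(w^-)/300.
\]
\end{enumerate}
\end{theorem}

\paragraph{Idea of the proof.}
We perturb the labels along a near-maximizer in~\eqref{eq:K}. A wrong hypothesis can have different optimal multipliers, so we bound its robust risk on the primal side, by adapting the adversary of the correct hypothesis.

\begin{proof}
\emph{Step 1: the family.} Let $w=\bar g_\alpha(\LR)$ in (i) and $w=w^-$ in (ii). Put $t_0^2=\max\{V,\log(1/\delta)\}/n\ge\omega/2$. Let $m=V$ if $V\ge\log(1/\delta)$, and $m=1$ otherwise. Choose $0\le f\le1$ with $\|f\|_2\le t_0$ and
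\[
\E[wf]\ge K_{t_0}(w)/2\ge K_{\sqrt\omega}(w)/(2\sqrt2).
\]
The second inequality follows by rescaling the test function in~\eqref{eq:K}. By Lyapunov's convexity theorem, $\mathcal X$ splits into $m$ cells, each carrying a fraction $1/m$ of both $\E[wf]$ and $\E f^2$.

For $\sigma\in\{0,1\}^m$, let $h_\sigma$ equal $\sigma_j$ on cell $j$, and let $\hs$ consist of these classifiers. Under model $\sigma$, the coordinates of $Y$ are independent given $X=x$. The coordinate indexed by $h_\sigma(x)$ has mean $1/2$, and the other has mean $q(x)=1/2+f(x)/8$.

\emph{Step 2: separation.} We claim that under model $\sigma$ every classifier $h$ has excess risk at least
\begin{equation}\label{eq:sep}
\tfrac18\E[wf\one\{h\ne h_\sigma\}].
\end{equation}
In (i) this is an identity. For (ii), let $Q^\star$ have $P_S$-density $w^-$ on $\{L_{h_\sigma}=0\}$ and $w^+$ on $\{L_{h_\sigma}=1\}$. It is a probability law with divergences $\rho_S$ and $\rho_T$. Its density attains the pointwise supremum in $\Gamma_\lambda$, so $d_{h_\sigma}(\vartheta)=\int L_{h_\sigma}\dd Q^\star=\E w^+/2$. By weak duality this equals $\Psi(h_\sigma)$.

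For a general $h$, define a density $r$ that agrees with that of $Q^\star$ where $h=h_\sigma$. Where $h\ne h_\sigma$, put
\[
r=w^-\ \text{ if }L_h=0,\qquad r=\frac{w^+/2+fw^-/8}{q}\ \text{ if }L_h=1.
\]
The last value is a convex combination of $w^+$ and $w^-$. Hence, for every convex $\psi$,
\[
\E[\psi(r)\mid X]\le\{\psi(w^-)+\psi(w^+)\}/2,
\]
with equality for affine $\psi$. Apply this at each covariate value to the identity, to $\phi_S$ and to $\phi_T(\cdot,\LR)$. It shows that $rP_S\in\mathcal U$. Since $\E[rL_h]=\E w^+/2+\frac18\E[w^-f\one\{h\ne h_\sigma\}]$, the claim follows.

\emph{Step 3: testing.} Let $\widehat\sigma_j$ be the majority value of $\widehat h$ on cell $j$ under the measure $wfP_S^X$. Let $\zeta$ be the fraction of indices with $\widehat\sigma_j\ne\sigma_j$. By~\eqref{eq:sep}, the excess risk is at least $\zeta\,\E[wf]/16$. Since $192\sqrt2<300$, it suffices to find $\sigma$ with $\Pr_\sigma(\zeta\ge1/6)>\delta$.

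The KL divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/\{a'(1-a')\}$. For models differing in one coordinate, the KL divergence between the sample laws is therefore at most
\[
(1/15+1/16)\,nt_0^2/m\le nt_0^2/(7m).
\]
If $V\ge\log(1/\delta)$, this is $1/7$, and Pinsker's inequality bounds the total variation by $1/3$. For uniformly distributed $\sigma$, each $\widehat\sigma_j$ is then wrong with probability at least $1/3$. So under some $\sigma$ the mean of $\zeta$ is at least $1/3$, which forces $\Pr_\sigma(\zeta\ge1/6)\ge1/5>\delta$.

Otherwise $m=1$. The larger error probability of a test between two laws at KL divergence $D$ is at least $e^{-D}/4$ \citep[Theorem~2.2]{Tsybakov2009}. Here that is at least $\delta^{1/7}/4>\delta$.
\end{proof}

Step~3 is the standard Assouad--Le Cam argument. A convexity device similar to the one in Step~2 is used for one ball on a two-point space by \citet[Theorem~3.2]{Li2026}.

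\begin{remark}[Matching bounds and the role of the source anchor]\label{rem:match}
If the multipliers of the KL constraints have sum $\nu_0>0$, then~\eqref{eq:halfplane} gives $w^+\le e^{1/\nu_0}w^-$. For HD/HD, $w^+/w^-=(\nu+\eta)^2/(\nu+\eta-1)^2$. For the three pairings, Theorem~\ref{thm:oracle} is therefore optimal up to a factor depending only on $\vartheta$ and the additive $\log\log n$ in $k$. The latter disappears if one minimizes $\widehat d_h(\vartheta)$ at the given $\vartheta$ and uses Theorem~\ref{thm:process}(ii). The modulus in Theorem~\ref{thm:structural} is optimal up to a universal factor at each fixed $\alpha$.

The radii in (ii) do not depend on $n$. When $\lambda_S=0$, the proof is unchanged if the source constraint is deleted. For a KL target ball, $w^-$ is then a multiple of $\LR$, and $\rho_T$ ranges over $(0,\log2)$ as $\lambda_T$ varies. So DRO over such a ball alone has the rate $K_{\sqrt\omega}(\LR)$, and an active KL source anchor replaces it by $K_{\sqrt\omega}(\LR^\alpha)$.
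\end{remark}

\subsection{Rates under target feasibility alone}\label{sec:rates}

Fix a pairing and multipliers $\lambda_S,\lambda_T>0$. For KL/KL we also allow one of them to vanish. Let $\mathcal M(\lambda,\bar\rho)$ be the set of problems (laws, radii and loss class) that satisfy Assumptions~\ref{as:loss}--\ref{as:feas} with $\rho_S\le\bar\rho$ and for which $\lambda$ is optimal. This means that $d_{h^\star}(\lambda,\eta)=\inf_h\Psi(h)$ for some $h^\star\in\hs$ and some $\eta$ with $(\lambda,\eta)\in\Theta_{h^\star}$. Let $\mathfrak R$ be the infimum of the numbers $x$ such that some learner achieves $\Psi(\widehat h)-\inf_h\Psi(h)\le x$ with probability at least $1-\delta$ throughout $\mathcal M(\lambda,\bar\rho)$. Put
\[
\mathfrak e_\alpha(\omega)=\sqrt\omega+\omega^{1-\alpha}\{\log(e/\omega)\}^{-\alpha}.
\]

\begin{theorem}[Minimax rates of the three geometries]\label{thm:rates}
There are $\omega_0,\bar\rho_0>0$, depending only on the pairing and $\lambda$, such that for $\omega\le\omega_0$ and $\bar\rho\ge\bar\rho_0$,
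\[
\mathfrak R\asymp
\begin{cases}
\mathfrak e_\alpha(\omega)\ \text{ with }\alpha=\lambda_T/(\lambda_S+\lambda_T),&\text{KL/KL},\\
\{\log(e/\omega)\}^{-3},&\text{KL/HD},\\
1,&\text{HD/HD}.
\end{cases}
\]
The constants depend only on $\lambda$ and $\bar\rho$. The upper bounds hold for every $\bar\rho$ and are attained by a rule that does not know $\lambda$.
\end{theorem}

\paragraph{Idea of the proof.}
With a KL source ball, feasibility bounds $\E[\LR\log\LR]$. This yields one envelope for all responses. For the lower bound, the target places mass of order $1/\log(1/\omega)$, or of constant order for HD/HD, on a set of source mass $\omega$.

\begin{proof}
\emph{Step 1: a common envelope.} The HD/HD upper bound is trivial, so let the source generator be KL. Feasibility and data processing give $\E[\LR\log\LR]\le\rho_S$. Put
\[
\Phi(u)=(1\vee u)\log\{e(1\vee u)\},\qquad\kappa=3+\rho_S,
\]
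so that $\E\Phi(\LR)\le\kappa$. Take $k=\lceil V+\log(2/\delta)\rceil$, which gives $\omega\le t^2\le2\omega$, and set $g_\circ=\sqrt{\Phi/\kappa}+t\Phi/\kappa$. Then $K_t(g_\circ(\LR))\le2t$.

Define $\mathfrak r(g)=t\sup_ug(u)/g_\circ(u)$, so that $K_t(g(\LR))\le2\mathfrak r(g)$. Since $\mathcal G$ is a cone, Theorem~\ref{thm:process}(ii) applies to every bridge integrand after rescaling. With probability at least $1-\delta$, it gives $|\widehat S-S|\le2C_0\mathfrak r(g_1)$ for all of them. Use the penalty $\pi_h(\vartheta)=2C_0\mathfrak r(g_{\lambda,M_h-\eta})$ on all of $\Theta_h$, with tolerance $\xi=1/n$. By~\eqref{eq:sandwich}, at the optimal triple,
\begin{equation}\label{eq:regret}
\Psi(\widehat h)-\inf_h\Psi(h)\le4C_0\mathfrak r(g_{\lambda,1-\eta})+1/n.
\end{equation}

\emph{Step 2: the optimal offset.} Optimality and Lemma~\ref{lem:response}(ii) give
\[
0\le d_{h^\star}(\lambda,\eta+1)-d_{h^\star}(\lambda,\eta)\le1-\E g_{\lambda,-\eta-1}(\LR).
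\]
The Bretagnolle--Huber inequality gives $\E(\LR\wedge1)\ge e^{-\rho_S}/2$ \citep[Lemma~2.6]{Tsybakov2009}. By~\eqref{eq:qc}, $g_{\lambda,-\eta-1}(1)\le2e^{\bar\rho}$. Since $g_{\lambda,a}(1)\to\infty$ as $a\to\infty$, we obtain $1-\eta\le a_0$ for some $a_0=a_0(\lambda,\bar\rho)$. It remains to bound $\mathfrak r(g_{\lambda,a_0})$.

\emph{Step 3: the upper rates.} Let $u_*>1$ solve $\Phi(u_*)=\kappa/t^2$. Then $t^2u_*=\kappa/\log(eu_*)$. Also $\log(eu_*)\ge\frac12\log(e/t^2)$, because $e\Phi(u_*)\le(eu_*)^2$. Use the first term of $g_\circ$ for $u\le u_*$. Use the second for $u\ge u_*$, where $g/\Phi$ is nonincreasing. This gives, for $g\in\mathcal G$,
\[
\mathfrak r(g)\le t\sqrt\kappa\sup_{1\le u\le u_*}g(u)/\sqrt{\Phi(u)}.
\]
Suppose $g(u)\le C_1u^\theta\{\log(eu)\}^{-b}$ for $u\ge1$, with $\theta\in[0,1]$ and $b\ge0$. The logarithm of $u^{\theta-1/2}\{\log(eu)\}^{-b-1/2}$ is convex in $\log u$, so its maximum on $[1,u_*]$ is at an endpoint. Therefore
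\begin{equation}\label{eq:r}
\mathfrak r(g)\le C_1\max\bigl[t\sqrt\kappa,\ \kappa^\theta t^{2(1-\theta)}\{\log(eu_*)\}^{-\theta-b}\bigr].
\end{equation}
For KL/KL take $(\theta,b)=(\alpha,0)$. For KL/HD, \eqref{eq:closed} and $W_0(x)\sim\log x$ give, at fixed $(\lambda,a)$,
\begin{equation}\label{eq:lambert}
g_{\lambda,a}(u)=\frac{\beta^2u}{W_0(\beta e^{-A}\sqrt u)^2}\asymp\frac{u}{\log^2(eu)},\qquad u\ge1,
\end{equation}
so take $(\theta,b)=(1,2)$. With~\eqref{eq:regret}, this proves the upper bounds.

\emph{Step 4: the lower rates.} Let $P_S^X$ be uniform on $[0,1]$ and put $\LR=1-\epsilon+(\epsilon/\omega)\one_{[0,\omega]}$, with $0<\epsilon\le1/4$. Then
\[
H^2(P_T^X,P_S^X)\le\|\LR-1\|_1\le2\epsilon,\qquad\E[\LR\log\LR]\le\epsilon\log(1/\omega),
\]
the latter by convexity. In each pairing, $G(a)=g_{\lambda,a}(1)$ is a continuous increasing bijection from $(-\infty,c_\lambda)$ onto $(0,\infty)$. Let $\eta_0$ solve $G(-\eta_0)+G(1-\eta_0)=2$.

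By~\eqref{eq:qc}, $|\E g_{\lambda,a}(\LR)/G(a)-1|\le2\epsilon$. Continuity in $a$ then gives an $\eta$ with $\E(w^-+w^+)=2$. As $\epsilon\to0$, uniformly in $\omega$, we have $\eta\to\eta_0$ and
\[
Q^\star(L_{h_\sigma}=1)=\E w^+/2\to G(1-\eta_0)/2>1/2=P_S(L_{h_\sigma}=1).
\]
Both KL and $H^2$ dominate squared total variation. So there are $\epsilon_0,c_0>0$, depending only on the pairing and $\lambda$, such that $\epsilon\le\epsilon_0$ implies
\[
\eta\le\eta_0+1,\qquad \rho_S\ge c_0,
\]
where the radii are those of Theorem~\ref{thm:lower}(ii). They are finite because $\LR$ takes two positive values.

Put $c_1=\min(\epsilon_0,c_0/2)$. Take $\epsilon=c_1/\log(e/\omega)$ for a KL source ball, and $\epsilon=c_1$ for HD/HD. Then $D_{\phi_S}(P_T^\circ\Vert P_S)\le c_0\le\rho_S$, so $P_T=P_T^\circ$ is feasible. The radius $\rho_S$ is bounded by a constant $\bar\rho_0$. For HD it is at most two. For KL, the normalization gives $G(1-\eta)\le4$, so $w^\pm\le4(1\vee\LR)$ and $\phi_S(w^\pm)\le C\Phi(\LR)$. Hence the family of Theorem~\ref{thm:lower}(ii) lies in $\mathcal M(\lambda,\bar\rho)$.

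Let $g=g_{\lambda,-\eta_0-1}$, so that $w^-\ge g(\LR)$. The choices $f\equiv\sqrt\omega$ and $f=\one_{[0,\omega]}$ give
\[
300\,\mathfrak R\ge K_{\sqrt\omega}(w^-)\ge\max\{\sqrt\omega\,g(1/2),\ \omega\,g(\epsilon/\omega)\}.
\]
For small $\omega$ we have $\epsilon/\omega\ge1$. By~\eqref{eq:closed} and~\eqref{eq:lambert}, the last term is at least a constant times $\omega^{1-\alpha}\epsilon^\alpha$ for KL/KL, $\epsilon/\log^2(e/\omega)$ for KL/HD, and $\epsilon$ for HD/HD.
\end{proof}

For KL/KL the covariate laws need not be known.

\begin{corollary}[KL/KL with estimated anchors]\label{cor:estimated}
In the setting of Proposition~\ref{prop:hellinger}, suppose $H(\widehat p_T,p_T)\le e_T$ for a known $e_T>0$. There is a rule using only the sample, $\widehat p_S,\widehat p_T$, $\hs$, the radii, $k$ and $e_T$ with the following property. On every KL/KL problem in $\mathcal M(\lambda,\bar\rho)$, with probability at least $1-N_ne^{-k}-e^{-k/3}$,
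\[
\Psi(\widehat h)-\inf_{h\in\hs}\Psi(h)\le C(\lambda,\bar\rho)\bigl\{\mathfrak e_\alpha(k/n)+e_T^{\min(1,2\alpha)}\bigr\}.
\]
\end{corollary}

\begin{proof}
Here $\Gamma_\lambda(a;u)=\nu e^{a/\nu}u^\alpha-\lambda_S-\lambda_Tu$, so
\[
b(\vartheta)=\lambda\cdot\rho+\eta-\nu+\nu e^{-\eta/\nu}\E\LR^\alpha.
\]
Form $\widehat d_h$ by replacing both $\E\LR^\alpha$ and $S(\gamma_{h,\vartheta},L_h)$ with their trimmed sums. Rescale the two integrands to have top map $u^\alpha$. Then $\E g_1(\LR)+e(\gamma)\le3\le n/2$, since the claim is vacuous for $n<6$. Proposition~\ref{prop:hellinger}, \eqref{eq:power} and~\eqref{eq:r} give, for all $h$ and $\vartheta$,
\[
|\widehat d_h(\vartheta)-d_h(\vartheta)|\le C(1+\nu)e^{(1-\eta)/\nu}\bigl\{(3+\rho_S)\mathfrak e_\alpha(k/n)+e_T^{\min(1,2\alpha)}\bigr\}.
\]
Use the right side as the penalty in~\eqref{eq:sandwich}, with tolerance $1/n$. At the optimal triple, $1-\eta\le a_0$ by Step~2 above.
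\end{proof}

\section{Discussion}

Bounded overlap is not needed for finite-sample guarantees in doubly-anchored DRO. The statistical cost of a bridge is the overlap modulus of its weight, and the cost of the loss-aware problem is the modulus of the response at the optimal multipliers. In the worst feasible case, power tempering gives polynomial rates, Lambert-$W$ attenuation gives a logarithmic rate, and square-root interpolation gives none.

These rates concern the robust objective. For the excess target risk under covariate shift, Theorem~\ref{thm:lower}(i) at $\alpha=1$ shows that no method, tempered or not, beats the order $K_{\sqrt\omega}(\LR)$ in the worst case over labels and loss classes. Trimmed importance weighting attains that order.

The results have limits. The loss-aware constants depend on the multipliers and deteriorate as the KL multipliers tend to zero, so Theorem~\ref{thm:rates} is not uniform in $\lambda$. For general generators, the moduli of $w^-$ and $w^+$ need not be comparable. With estimated anchors we have a loss-aware rate only for KL/KL, and we do not claim that its density-estimation terms are optimal. Finally, our guarantees concern minimizers of a penalized dual. They do not establish convergence of the fixed-point iteration used by KV.

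\end{document}
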